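# A Simpler Fast Primal Network Simplex Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aggarwal, Kaplan, Orlin and Tarjan showed that a cost scaling primal network simplex algorithm can be run in $O(nm\log n)$ time per phase, and in $O(nm\log n\cdot\min\{\log(nC),m\log n\})$ time in all. Here $n$ and $m$ count nodes and arcs, and $C$ is the largest absolute cost if the costs are integral and $\infty$ otherwise. We give a short proof of these bounds, starting from any feasible spanning tree solution. Our pivot rule keeps arbitrary node prices in place of premultipliers. It selects a node at which the price minus the simplex multiplier is least, and either pivots on an arc out of that node or raises that one price. The proof uses no lemma about premultipliers, and assumes only balanced search trees and the usual dynamic trees for flows. A separate section derives the same bound per phase for the original premultiplier rule.

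**Keywords:** minimum cost flow, network simplex, pivot rule, cost scaling.

## 1 Introduction

The network simplex algorithm solves the minimum cost flow problem by moving from one spanning tree solution to another. Algorithms of other kinds now have better bounds for integral data [3], but the simplex algorithm is widely used, and polynomial pivot rules for it were hard to find. Zadeh [14] gave exponential examples for natural rules. Tarjan [12] and Goldfarb and Hao [7] obtained polynomial bounds by allowing pivots that increase the cost. Orlin [8] found the first polynomial rule without such pivots, the *premultiplier method*. It has $O(\min\{\log(nC),m\log n\})$ scaling phases, each with $O(nm)$ pivots.

Aggarwal, Kaplan, Orlin and Tarjan [1] reduced the time for a phase from $O(n^2m)$ to $O(nm\log n)$. They maintain the forest of tree arcs of zero reduced cost in three copies of an extended dynamic tree structure, with a heap at each node. Tarjan [13] obtained the bound with a simpler structure based on Euler tours. Both papers take the pivot rule and its analysis from [8]. The combination of [8] and [13] is the simplest earlier proof that we know.

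The difficulty in these proofs comes from the requirement that the prices be premultipliers, meaning that every tree arc directed toward a root has nonpositive reduced cost. To preserve this, one must raise whole subtrees by irregular amounts, track how they merge and split, and decide when each node is due to be scanned. We drop the requirement. For *any* prices there is a node from which every tree *path* has nonnegative reduced cost, and this is enough. Only one price changes at a time, by a step that is fixed during the phase, and the zero forest and the heaps disappear. The main new step is Lemma 4, which bounds the number of pivots with no assumption on the signs of the tree arcs.

Several ingredients are borrowed. Approximate optimality is due to Bertsekas [2] and Tardos [10]. Single-node price increases and current-arc pointers are used as by Goldberg and Tarjan [6]. Our rule grew out of Orlin's, and Lemmas 2–4 have counterparts in [8], Lemma 3 being a variant of the price bound in [6, 8]. The count of phases adapts the arc fixing argument of [10, 6, 8], and the Euler tour representation is that of [13].

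We use the following notation. The network is connected and has $n\ge2$ nodes and $m$ arcs, which we call *edges*. Each edge is represented by two opposite *arcs*, with costs $c(w,v)=-c(v,w)$ and flows $x(w,v)=-x(v,w)$. Parallel edges are allowed, although the notation ignores them. A flow is feasible if the net flow out of each node $v$ is its supply $b(v)$ and $x(a)\le u(a)$ for every arc $a$. The reverse of an original arc has capacity $u=0$. An arc is *residual* if $x(a)<u(a)$ and *saturated* otherwise. We let $C\ge1$ bound the absolute costs if they are integers, and put $C=\infty$ otherwise. Arithmetic operations take unit time.

A *spanning tree solution* is a feasible flow $x$ and a spanning tree $T$ such that each edge outside $T$ has a saturated arc. A residual non-tree arc $(r,j)$ and the tree path from $j$ to $r$ form a cycle. A *pivot* on $(r,j)$ sends flow around this cycle until some arc is saturated. The edge of $(r,j)$ enters $T$ and the edge of the saturated arc leaves; the two may be equal. The primal simplex algorithm pivots only on cycles of negative cost. If such a cycle has infinite capacity, the problem is unbounded and we stop. As in [1], a first spanning tree solution is given. The usual artificial arcs supply one without changing our bounds.

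For *prices* $p$ on the nodes, the *reduced cost* of an arc is $c^p(v,w)=c(v,w)-p(v)+p(w)$. The reduced cost of a path or cycle is the sum over its arcs, and for a cycle this equals its cost. A residual arc of negative reduced cost is *admissible*. The flow is *$\epsilon$-optimal* for $p$ if $c^p(a)\ge-\epsilon$ for all residual arcs $a$. The *simplex multipliers* of $T$ are the prices $q$, unique up to a constant, that give every tree arc reduced cost zero.

Section 2 presents the pivot rule and counts its pivots and phases. Section 3 describes the data structures, and Section 4 completes the proof of the running time. Section 5, which that proof does not use, treats the premultiplier rule itself. Section 6 concludes.

## 2 The Lowest Node Method

As in [1, 8], we first remove degeneracy by a perturbation (compare [4]). Let $\eta$ be a positive infinitesimal, so that flows are pairs compared lexicographically. Fix a node $s$. Add $\eta$ to every other supply and subtract $(n-1)\eta$ from $b(s)$. Add $n\eta$ to the capacities of both arcs of each edge of the first tree. That tree remains feasible, since its flows move by at most $(n-1)\eta$.

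In any spanning tree solution, the coefficient of $\eta$ in each capacity and in each non-tree flow is a multiple of $n$. In the flow on a tree arc it is $\pm k$ modulo $n$, where $1\le k\le n-1$ is the number of nodes that the arc separates from $s$. So *all tree arcs, in both directions, are residual*. Setting $\eta=0$ turns a run on the perturbed problem into a simplex run on the original one, and the final multipliers certify optimality for both. We work with the perturbed problem from now on. It follows that

$$\text{a pivot on }(r,j)\text{ makes no arc newly residual except }(j,r).\tag{1}$$

Define the *height* of a node by $h(v)=p(v)-q(v)$. The tree path from $v$ to $w$ then has reduced cost $h(w)-h(v)$. A node of minimum height is called *lowest*. Thus every tree path starting at a lowest node has reduced cost at least zero, and every tree path ending there has reduced cost at most zero.

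**Lemma 1** *An admissible arc $(r,j)$ out of a lowest node $r$ is a non-tree arc, and its cycle has negative cost.*

**Proof:** A tree arc out of $r$ has nonnegative reduced cost. The cycle consists of $(r,j)$ and a tree path ending at $r$. □

The algorithm is given in Figures 1 and 2.

```
Lowest Node Method
begin
  ε := ∞;
  loop
    q := the simplex multipliers of T;
    μ := max{ −c^q(a) : a is residual };
    if μ = 0 then stop;
    if μ ≤ ε then begin p := q; ε := μ end;
    Phase(ε);
    ε := ε/2;
  end
end
```
Figure 1: The scaling loop

```
Procedure Phase(ε)
begin
  while some price has not yet increased in this phase do
  begin
    let r be a lowest node;
    if an admissible arc leaves r then pivot on it
    else p(r) := p(r) + ε/2;
  end
end
```
Figure 2: One phase

A phase consists of steps of two kinds.

- A *low pivot* is a pivot on an admissible arc out of a lowest node.
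- A *raise* increases the price of one node, and leaves all residual arcs out of that node with reduced cost at least $-\epsilon/2$.

The next three lemmas hold for any sequence of such steps that starts from a spanning tree flow $x_0$ that is $\epsilon$-optimal for prices $p_0$.

**Lemma 2** *The flow stays $\epsilon$-optimal. Once a node has been raised, all residual arcs out of it have reduced cost at least $-\epsilon/2$.*

**Proof:** A raise lowers only the reduced costs of arcs out of the raised node. By (1), an arc that becomes residual has positive reduced cost. □

**Lemma 3** *As long as some node has not been raised, $p(v)-p_0(v)\le2(n-1)\epsilon$ for all $v$.*

**Proof:** Let $S$ be a nonempty proper set of nodes. We claim that some arc $(v,w)$ out of $S$ is residual for $x$ and has its reverse residual for $x_0$. Any arc out of $S$ with $x(v,w)<x_0(v,w)$ will do. If there is none, then $x$ and $x_0$ agree on all arcs out of $S$, because they send the same net flow out of $S$. In that case any tree arc out of $S$ will do.

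Put $\Delta=p-p_0$. For this arc, Lemma 2 gives
$$\Delta(v)-\Delta(w)=c^{p_0}(v,w)-c^p(v,w)\le2\epsilon.$$
Now sort the nodes by $\Delta$, and let $S$ consist of the $k$ largest, for $k=1,\dots,n-1$. Consecutive values of $\Delta$ differ by at most $2\epsilon$, and the smallest is zero. □

**Lemma 4** *Between any two pivots on the same arc $(v,w)$, node $w$ is raised.*

**Proof:** Consider the period from a pivot on $(v,w)$ until $w$ is next raised. Throughout the period $c^p(w,v)>0$. We show that, for as long as the edge stays in the tree,

$$\text{every tree path that begins with the arc }(w,v)\text{ has positive reduced cost.}\tag{2}$$

Just after the pivot, such a path consists of $(w,v)$ and a path of the old tree from the lowest node $v$, so (2) holds. Raising a node other than $w$ cannot lower the reduced cost of a path from $w$.

Consider a later pivot, on $(r,j)$, that keeps our edge in the tree. Since $r$ is lowest, (2) shows that no path of the old tree that begins with $(w,v)$ ends at $r$. A new path that begins with $(w,v)$ must therefore reach the new edge at $j$. It consists of an old path that begins with $(w,v)$, the arc $(j,r)$, and an old path from $r$. The first two have positive reduced cost and the third has nonnegative reduced cost. This proves (2).

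By (2), no pivot cycle contains the tree arc $(w,v)$, since the cycle would continue along the tree to a lowest node. So if the edge leaves the tree, at once or later, it leaves with $(v,w)$ saturated. By (1), only a pivot on $(w,v)$ could then make $(v,w)$ residual, and $c^p(w,v)>0$ forbids this. Hence $(v,w)$ is a tree arc or is saturated throughout the period, and it cannot enter. □

**Theorem 1** *Started from an $\epsilon$-optimal flow, Phase$(\epsilon)$ raises each node at most $4(n-1)$ times, makes fewer than $8nm$ pivots, and ends with an $\epsilon/2$-optimal flow.*

**Proof:** Lemma 3 applies after every raise except one that ends the phase, and that one is the first raise of its node. This bounds the raises. By Lemma 4, each of the $2m$ arcs enters at most $4n-3$ times. So the phase ends, with every node raised, and Lemma 2 gives the last claim. □

**Theorem 2** *The lowest node method stops with an optimal flow after $O(\min\{\log(nC),m\log n\})$ phases.*

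**Proof:** Always $\mu\ge0$, because tree arcs are residual. If $\mu=0$, then $q$ certifies optimality. Let $\epsilon_i$, $p_i$ and $\mu_i$ be the values at the start of phase $i$. By Figure 1 and Theorem 1, the flow is then $\epsilon_i$-optimal for $p_i$, and we have $\epsilon_i\le\mu_i$ and $\epsilon_{i+1}\le\epsilon_i/2$. The arc attaining $\mu_i$ closes a residual cycle $W_i$ of cost $-\mu_i$ with at most $n$ arcs.

If the costs are integers, then $1\le\mu_i\le n\epsilon_i$ and $\epsilon_1=\mu_1\le nC$. So there are at most $1+\log_2(n^2C)$ phases.

For arbitrary costs, Theorem 1 shows that phase $i$ changes any reduced cost by at most $2(n-1)\epsilon_i$. Afterward the tree arcs have reduced costs in $[-\epsilon_i/2,\epsilon_i/2]$. A reset $p:=q$ changes the reduced cost of an arc by that of a tree path, hence by at most $(n-1)\epsilon_i/2$. Summing a geometric series gives
$$|c^{p_l}(a)-c^{p_k}(a)|\le6n\epsilon_k\qquad\text{for all arcs }a\text{ and all }l\ge k.$$
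Let $K=\lceil\log_2(8n^2)\rceil$, and suppose that phase $k=i+K$ occurs. The cost of $W_i$ is at most $-\epsilon_i\le-8n^2\epsilon_k$, so $W_i$ has an arc $a$ with $c^{p_k}(a)\le-8n\epsilon_k$. Then $c^{p_l}(a)<-\epsilon_l$ for all $l\ge k$. Thus $a$ is residual at the start of phase $i$, but not at the start of any phase from $i+K$ on. The arcs obtained for $i=1,1+K,1+2K,\dots$ are distinct, so there are at most $(2m+1)K$ phases. □

## 3 The tree data structures

We store the prices and the non-tree flows explicitly. For the tree flows we use the dynamic trees of Sleator and Tarjan [9], in the standard form with a residual capacity for each direction of an edge [5]. They maintain a forest on $n$ nodes under the following operations, in $O(\log n)$ amortized time each:

- add or delete an edge, or read its residual capacities;
- find an arc of least residual capacity on the path from one given node to another;
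- send a given amount of flow along such a path.

Given the entering arc, a constant number of these operations find the leaving arc and update the flow.

For the heights we need only lists. Balanced search trees support splitting a list at a given item and concatenating two lists in $O(\log n)$ time [11]. Give each item a key. At each vertex of the search tree, store the least key in its subtree and a pending amount to be added to all keys in that subtree. At each vertex that an operation touches, pass the pending amount to the children and recompute the minimum. In $O(\log n)$ time we can then also read or change a key, add a constant to all keys in a list, and find an item of least key.

**Lemma 5** *The heights can be maintained, up to a common constant, so that finding a lowest node, changing one price, and updating after a pivot each take $O(\log n)$ time.*

**Proof:** A *tour* of a tree is the cyclic list of its arcs along a closed walk that uses each arc once, with an item for each node inserted at one of the visits to that node. We store a tour of $T$ as a list, which can be rotated by a split and a concatenation. Node $v$ has key $h(v)$ and arcs have key $\infty$. A lowest node is an item of least key. A change in $p(v)$ changes only the key of $v$, by the same amount.

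Suppose that $(r,j)$ enters and an arc $(k,l)$ of the tree path from $j$ to $r$ leaves. The tour has the form $(k,l)\,X\,(l,k)\,Y$, where $X$ and $Y$ are tours of the components containing $r$ and $j$ respectively. Add the cost of the pivot cycle, $\gamma=c^p(r,j)+h(r)-h(j)$, to all keys in $Y$. This makes $h(j)-h(r)=c^p(r,j)$ and preserves differences within each component, so the keys are heights for the new tree. Rotate $X$ to begin at $r$ and $Y$ to begin at $j$. Then $X\,(r,j)\,Y\,(j,r)$ is a tour of the new tree. If the entering arc itself leaves, nothing changes. □

## 4 Implementation of the lowest node method

To find admissible arcs, each node $v$ keeps a pointer into its list of outgoing arcs. The pointer moves past arcs that are not admissible. It is reset at the start of a phase and whenever $v$ is raised. An arc that has been passed cannot become admissible before the next reset: its reduced cost does not decrease, and by (1) it can become residual only while that reduced cost is positive.

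By Theorem 1, the time for a phase divides as follows.

- **Setting up.** Computing $q$ and $\mu$ and building the data structures takes $O(m+n\log n)$ time.
- **Finding lowest nodes and raising them.** There are $O(nm)$ iterations, and Lemma 5 gives $O(\log n)$ time for each.
- **Scanning arcs.** Each list is traversed $O(n)$ times. A test takes constant time, since by Lemma 1 an arc that passes the price test is a non-tree arc. The total is $O(nm)$.
- **Pivoting.** Each of the $O(nm)$ pivots takes $O(\log n)$ amortized time for the flows and the heights.

Together with Lemma 1 and Theorem 2, this proves the main result.

**Theorem 3** *From any feasible spanning tree solution, the lowest node method solves the minimum cost flow problem by primal network simplex pivots. It takes $O(nm\log n)$ time per scaling phase and $O(nm\log n\cdot\min\{\log(nC),m\log n\})$ time in all.*

## 5 The premultiplier method revisited

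The bound per phase in [1] is stated for Orlin's rule. We now obtain it for that rule too, by showing that its prices, when rounded up, change by raises.

A phase of the premultiplier method starts from a nondegenerate spanning tree flow that is $\epsilon$-optimal for prices $\pi=p_0$. The tree has a root, and every tree arc directed toward the root has $c^\pi\le0$. A node is *eligible* if all arcs on its path to the root have $c^\pi=0$. Put $\delta=\epsilon/4$. The *stops* of $v$ are $p_0(v)$ and the multiples of $\delta$ above it, and $v$ is *awake* if $\pi(v)$ is a stop. The phase repeatedly performs the first of these steps that applies.

- **(a)** If an eligible awake node $r$ has a residual arc $(r,j)$ with $c^\pi(r,j)\le-\delta$, pivot on it. The tail of the leaving arc becomes the root.
- **(b)** If every node with $\pi(v)=p_0(v)$ is eligible, end the phase.
- **(c)** Increase $\pi$ uniformly on the eligible nodes, until another node becomes eligible or an eligible node reaches its next stop.

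This is the procedure Improve-Approximation of [1], whose current-arc pointers carry out the search in (a).

**Theorem 4** *Such a phase can be implemented in $O(nm\log n)$ time.*

**Proof:** Let $g$ denote the heights for $\pi$. The sign condition says that $g$ never increases toward the root, so the eligible nodes are those of least $g$. Step (c) replaces $g$ by $\max\{g,L\}$ for some level $L$, which preserves the condition. Step (a) preserves it too. Indeed, $r$ can serve as the root before the pivot, and the exchange of arcs then directs the tree toward the tail of the leaving arc.

Let $p(v)$ be the least stop of $v$ that is at least $\pi(v)$, so that $0\le p-\pi<\delta$. The heights for $p$ are $h=g+p-\pi$. Thus $h\ge g$, with equality exactly at the awake nodes. In step (a), node $r$ is therefore lowest for $p$, and $c^p(r,j)<c^\pi(r,j)+\delta\le0$. So (a) is a low pivot.

Step (c) changes $p$ only at the eligible awake nodes, each of which moves to its next stop. Since (a) did not apply, their residual arcs had $c^p\ge c^\pi>-\delta$. They now have $c^p>-\epsilon/2$, so these changes are raises. Since (b) did not apply, some node remains unraised. Every raise of a node after its first is by $\delta$. Lemmas 3 and 4 now give $O(n)$ raises per node and $O(nm)$ pivots.

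We maintain $p$ and $h$ as before, and also store $g(v)$ in the item of $v$, so that $\pi=p-h+g$ can be read in $O(\log n)$ time. A pivot adds the same $\gamma$ to $g$ and $h$ on $Y$. Pending changes to $g$ are kept as maps $t\mapsto\max\{t+\alpha,\beta\}$, which are closed under composition. So $g:=\max\{g,L\}$ is a single list operation.

Each iteration begins by applying this operation with $L=\min h$. This performs at once all steps (c) up to the next moment at which an eligible node is awake. Step (b) cannot apply before that moment, because unraised nodes are awake. The eligible awake nodes are now exactly those of least $h$. Choose one, using a secondary key to prefer a node whose arc list is not exhausted.

If its list is not exhausted, test its current arc, and either pivot or advance the pointer. As in Section 4, an arc that has been passed cannot qualify for (a) until its tail is raised. If its list is exhausted, then (a) does not apply. List the nodes of least $h$, in $O(\log n)$ time each. If they include all unraised nodes, end the phase. Otherwise raise them in $p$ and reset their pointers; the next iteration makes the corresponding increase in $\pi$.

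There are $O(nm)$ arc tests and pivots and $O(n^2)$ listed nodes, each costing $O(\log n)$ amortized time. □

## 6 Conclusions and Summary

The running time of [1] is attained by a rule that selects a lowest node and either pivots or raises its price. The proof needs no premultiplier invariant. Lemma 3 limits the raises, Lemma 4 charges the pivots to them, and one list of heights supplies the lowest nodes. The same lemmas and the same list also give the bound per phase for the premultiplier method.
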